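\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\vol}{\mathrm{vol}}

\title{Optimal Dimension-Free Rates for Feedback-Based Optimization with a Linear Internal Model and Intermittent Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

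\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper determines how fast the minimizer of a time-varying, smooth and strongly convex problem can be tracked when at most one gradient arrives per step and each coordinate of the minimizer obeys a known linear model. With exact gradients, a projected gradient method with space dilation is optimal for every pattern of missing measurements, in the following sense: in dimension $M$, no gradient-based method improves its worst-case exponent by more than $O(M^{-1}\log M)$. The lower bound uses quadratic costs whose Hessians change in response to the method. For observable time-invariant models and Bernoulli arrivals, we compute the almost sure rate and the rate of every moment in closed form. This gives the critical arrival probability for exact tracking in high dimension. The moment rates, unlike the almost sure rate, depend on arithmetic resonances between the modes. Under sub-Weibull gradient and model errors, a regularized version of the method keeps bounded every moment whose rate is below one.
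\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A feedback optimizer drives the $M$ inputs of a plant toward the solution of\footnote{\textit{\textbf{Notation}:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For $P\succ0$, $\|E\|_P^2:=\mathrm{tr}(E^\top P^{-1}E)$. For a random variable (rv) $Y$ and $q>0$, $\|Y\|_q:=(\bbE|Y|^q)^{1/q}$. The projection onto $\cX$ is $\proj_\cX$, $\log_+:=\max\{\log,0\}$, $\bbZ_m$ is the set of residues modulo $m$, and $\me$ is Euler's number.}
\begin{equation}\label{eq:problem}
x_{*,t}:=\arg\min_{x\in\cX_t}f_t(x),\qquad t=0,1,\dots,
\end{equation}
where $f_t$ combines costs on the inputs and outputs and depends on unmeasured disturbances~\cite{survey}. The function $f_t$ is not available. Applying an input $x_t$ and measuring the output yields one, possibly inexact, gradient at $x_t$. When the measurement is lost, nothing is learned.

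Ospina, Bastianello and Dall'Anese~\cite{source} analyzed the projected gradient method when measurements arrive independently with probability $p$ and gradient errors are sub-Weibull. For $\mu$-strongly convex, $L$-smooth costs and the best step size, their bound on the mean error contracts by the factor
\begin{equation}\label{eq:zeta}
1-p+p\zeta,\qquad \zeta:=\frac{L-\mu}{L+\mu},
\end{equation}
down to a floor set by the gradient errors and the drift of $x_{*,t}$. When all measurements arrive, a model of the drift can remove its contribution to this floor~\cite{bcz,bvs}. We ask how often the plant must be measured for exact tracking to remain possible, and what the best rate then is.

Suppose that each coordinate of $x_{*,t}$ is the output of a known observable linear system with nonzero eigenvalues $\lambda_1,\dots,\lambda_n$, and that gradients are exact. The costs are otherwise arbitrary in the class above, and may react to the method. We show that the best almost sure linear rate that can be guaranteed in all dimensions is the solution $\rho_0$ of
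\begin{equation}\label{eq:water}
\sum_{i=1}^n\log_+\frac{|\lambda_i|}{\rho_0}=p\log\frac{L+\mu}{L-\mu}.
\end{equation}
An intermittent gradient thus acts as a communication channel whose capacity per coordinate is the right-hand side of~\eqref{eq:water}. We also find the best rate for every moment of the error.

\emph{\textbf{Prior works}}. Internal models were used for online optimization in~\cite{bcz,bvs} and for feedback optimization in~\cite{bvs2}; a Kalman-inspired design for quadratic costs is given in~\cite{casti}. The closest rate limits concern linear time-invariant algorithms, quadratic costs with a fixed Hessian, and no losses. In that setting, the rate $\big((\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)\big)^{1/n}$ for polynomial drift is due to Wu, Petersen and Shames~\cite{wps}, and the limit $\zeta^{1/n}$ for minimal-order algorithms is due to Van Scoy and Bianchin~\cite{vsb}. We allow the curvature to vary, as in~\cite{source}, and we treat constraints, losses, and all gradient-based methods. A related static result is the optimality of gradient descent under restricted secant conditions~\cite{guille}.

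Conditions of the form ``capacity exceeds instability'' are classical in control over lossy channels~\cite{tatikonda,minero}. There, a designed encoder allocates bits among the modes. Here there is no encoder, and the environment chooses the message. Sector-bounded errors, which resemble unknown curvature, were studied for quadratic stabilization in~\cite{elia} and, with losses, in~\cite{tsumura}. For Kalman filtering with intermittent observations~\cite{sinopoli}, Park and Sahai~\cite{park} showed that the critical probability depends on eigenvalues whose ratios are roots of unity. Our mean-square condition tends to their single-output condition as $\zeta\to0$.

Our algorithm applies Shor's space dilation~\cite{shor} to the state of the model. The lower bound adapts the volume arguments of oracle complexity~\cite{ny}.

\emph{\textbf{Contributions}}. \textit{C1)} For every linear model with invertible dynamics, possibly time-varying, and every loss pattern, we bound the error of our algorithm with exact data by one explicit sequence. The same sequence bounds from below the error of every gradient-based method against adaptive costs, up to a constant and a factor $M^{-O(1/M)}$ per received gradient (Theorem~\ref{th:path}). \textit{C2)} For observable time-invariant models and Bernoulli arrivals, we compute the almost sure rate and all moment rates of this sequence, allowing repeated, unstable and resonant modes (Theorem~\ref{th:rates}). \textit{C3)} In the setting of C2, with sub-Weibull gradient and model errors, we prove input-to-state bounds for every moment whose rate is below one. For $p<1$, a sub-Weibull bound that is uniform in time is achievable if and only if no eigenvalue lies outside the unit circle (Theorem~\ref{th:noise}).

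Section~\ref{sec:pre} collects the tools. Section~\ref{sec:algo} gives the algorithm and its optimality, and Section~\ref{sec:noise} treats errors. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:pre}

Throughout, $0<\mu<L$, $\alpha:=2/(\mu+L)$, and $\zeta\in(0,1)$ is given by~\eqref{eq:zeta}.

\begin{definition}[Sub-Weibull rv \cite{vlad}]
We write $Y\sim\mathrm{subW}(\theta,\nu)$ if $\|Y\|_k\le\nu k^\theta$ for all $k\ge1$. \hfill$\Box$
\end{definition}

\begin{proposition}[Contraction {\cite[Sec.~5.1]{ryu}}]\label{pr:con}
Let $f$ be $\mu$-strongly convex and $L$-smooth on $\bbR^M$, with minimizer $x_*$ over a closed convex set $\cX$. For all $x,e\in\bbR^M$,
\[
\|\proj_\cX[x-\alpha(\nabla f(x)+e)]-x_*\|\le\zeta\|x-x_*\|+\alpha\|e\|.
\]
\end{proposition}

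\begin{definition}[Dilation]
For $P\succeq0$ and a vector $c$, let
\[
\cD_c(P):=P-(1-\zeta^2)\frac{Pcc^\top P}{c^\top Pc},
\]
with $\cD_c(P):=P$ if $c^\top Pc=0$. \hfill$\Box$
\end{definition}

\begin{proposition}\label{pr:dil}
(a) The map $\cD_c$ is positively homogeneous and preserves the semidefinite order, and $\zeta^2P\preceq\cD_c(P)\preceq P$.

(b) Let $P\succ0$ be $n\times n$, $c\ne0$, and $r:=c^\top Pc$. Then $\det\cD_c(P)=\zeta^2\det P$. For $E\in\bbR^{n\times M}$ and $w\in\bbR^M$, put $\tilde E:=E+Pc\,(w-E^\top c)^\top/r$. Then $\|E^\top c\|\le\sqrt r\,\|E\|_P$ and
\begin{equation}\label{eq:identity}
\|\tilde E\|^2_{\cD_c(P)}=\|E\|_P^2-\frac{\|E^\top c\|^2}{r}+\frac{\|w\|^2}{\zeta^2r}.
\end{equation}
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Online Algorithm}\label{sec:algo}

At time $t$ an input $x_t\in\cX_t$ is applied. If $v_t=1$, the vector $g_t:=\nabla f_t(x_t)+e_t$ is then received; if $v_t=0$, it is lost. We describe the optimal trajectory by
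\begin{equation}\label{eq:model}
X_{t+1}=S_tX_t+\Delta_t,\qquad x_{*,t}=X_t^\top c_t.
\end{equation}
Here $S_t\in\bbR^{n\times n}$ and $c_t\in\bbR^n$ are known. The state $X_t\in\bbR^{n\times M}$ and the model error $\Delta_t$ are unknown. For instance, if $x_{*,t}$ satisfies a known linear recurrence of order $n$ with scalar coefficients, $S_t$ can be taken to be its companion matrix. We say that the data are \emph{exact} if $e_t=0$ and $\Delta_t=0$ for all $t$.

Fix $\tau\in\{0,1\}$ and start from $\hat X_0=0$, $P_0=I$. With $\hat x_t:=\hat X_t^\top c_t$ and $r_t:=c_t^\top P_tc_t$, the algorithm is
\begin{subequations}\label{eq:alg}
\begin{align}
x_t&=\proj_{\cX_t}[\hat x_t],\\
z_t&=\proj_{\cX_t}[x_t-\alpha g_t]\qquad(\text{if }v_t=1),\\
\hat X_{t+1}&=S_t\big(\hat X_t+v_tP_tc_t(z_t-\hat x_t)^\top/r_t\big),\label{eq:X}\\
P_{t+1}&=S_t\big(v_t\cD_{c_t}(P_t)+(1-v_t)P_t\big)S_t^\top+\tau I.\label{eq:P}
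\end{align}
\end{subequations}
A step takes at most two projections and $O(n^2M+n^3)$ further operations. The arrival probability is not needed. For $n=1$, $S_t=c_t=1$ and a fixed constraint set, \eqref{eq:alg} is the intermittent projected gradient method of~\cite{source}, up to the indexing of the costs.

\subsection{Assumptions}

\begin{assumption}\label{as:cost}
Each $\cX_t\subseteq\bbR^M$ is nonempty, closed, convex, and known at time $t$. Each $f_t$ is $\mu$-strongly convex and $L$-smooth on $\bbR^M$.
\end{assumption}

\begin{assumption}\label{as:model}
The model~\eqref{eq:model} holds with $S_t$ invertible, $c_t\neq0$, and $\|X_0\|_F\le R$ for a constant $R$.
\end{assumption}

\begin{assumption}\label{as:lti}
The model is time-invariant and observable: $S_t=S$, $c_t=c$, $\|c\|=1$, and $\sum_{j=0}^{n-1}(S^j)^\top cc^\top S^j\succ0$.
\end{assumption}

\begin{assumption}\label{as:bern}
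The rvs $v_t$ are i.i.d.\ Bernoulli with parameter $p\in(0,1]$.
\end{assumption}

A \emph{gradient-based method} is any rule, possibly randomized, that selects $x_t$ from $\mu$, $L$, the model, the constraint sets, $v_0,\dots,v_{t-1}$, and the gradients received before time $t$. Its memory and computation are unrestricted. An \emph{adaptive environment} draws $X_0$ at the outset and may choose $f_t$ after seeing $x_t$ and the past. Our upper bounds hold however the costs are chosen.

\subsection{Convergence Analysis}

Let $d_t:=\|x_t-x_{*,t}\|$ and $N_t:=\sum_{s<t}v_s$, and define
\begin{equation}\label{eq:eps}
\epsilon_M:=\frac1M\log\frac{416\,nM^3}{\zeta(1-\zeta)^{3/2}}.
\end{equation}
In this subsection $\tau=0$. The sequence $r_t$ depends only on $\zeta$, the model and the loss pattern. The first result shows that it governs the worst-case error of all methods.

\begin{theorem}\label{th:path}
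Let Assumptions~\ref{as:cost}--\ref{as:model} hold with exact data, and fix any binary sequence $\{v_t\}$.

\noindent\emph{(i)} Algorithm~\eqref{eq:alg} satisfies $d_t\le R\sqrt{r_t}$ for all $t$.

\noindent\emph{(ii)} For every $M\ge1$ there is a randomized adaptive environment, with $R=1$, $\cX_t=\bbR^M$ and quadratic costs, in which every gradient-based method satisfies
\begin{equation}\label{eq:lower}
\bbP\Big[d_t\le s\,\me^{-\epsilon_MN_t}\sqrt{r_t/(\me n)}\Big]\le s^{M/2}
\end{equation}
for all $t\ge0$ and $s>0$. The environment chooses $f_t$ without using $v_t,v_{t+1},\dots$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The dimension in (ii) does not grow with the horizon. Function values would not help, since a constant can be added to $f_t$ so that $f_t(x_t)=0$.

We next evaluate $r_t$ under Assumptions~\ref{as:lti}--\ref{as:bern}. Order the eigenvalues of $S$, with multiplicity, as $|\lambda_1|\ge\dots\ge|\lambda_n|$. Let $m\ge1$ be the least integer such that $(\lambda_i/\lambda_j)^m=1$ whenever $\lambda_i/\lambda_j$ is a root of unity. For $A\subseteq\bbZ_m$, let
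\[
\cV_A:=\{u\in\bbR^n:\ c^\top S^tu=0\ \text{ if } t\ge0,\ t\bmod m\notin A\}.
\]
These are the states that are visible only at times in $A$. The subspace $\cV_A$ is invariant under $S^m$. For $1\le k\le\dim\cV_A$, define $\sigma_{A,k}>0$ by letting $\sigma_{A,k}^{mk}$ be the product of the $k$ largest moduli of the eigenvalues of $S^m$ on $\cV_A$. Finally, set
\begin{align}
\rho_0&:=\max_{1\le k\le n}\big(|\lambda_1\cdots\lambda_k|\,\zeta^p\big)^{1/k},\label{eq:rho0}\\
\rho_q&:=\max_{A,k}\ \sigma_{A,k}\big(1-p+p\zeta^{q/k}\big)^{|A|/(mq)},\quad q>0.\label{eq:rhoq}
\end{align}
Equation~\eqref{eq:rho0} says that $\max_k\sum_{i\le k}\log(|\lambda_i|/\rho_0)=p\log(1/\zeta)$, so $\rho_0$ is the unique solution of~\eqref{eq:water}.

\begin{theorem}\label{th:rates}
Let Assumptions~\ref{as:cost}--\ref{as:bern} hold with exact data, and let $q>0$.

\noindent\emph{(i)} Almost surely (a.s.), $\limsup_t r_t^{1/(2t)}=\rho_0$. Moreover, $\limsup_t\|\sqrt{r_t}\|_q^{1/t}=\rho_q$, and $\rho_q\to\rho_0$ as $q\to0$.

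\noindent\emph{(ii)} In every dimension, algorithm~\eqref{eq:alg} satisfies
\[
\limsup_t d_t^{1/t}\le\rho_0\ \text{ a.s.},\qquad\limsup_t\|d_t\|_q^{1/t}\le\rho_q.
\]
\emph{(iii)} In the environment of Theorem~\ref{th:path}(ii), every gradient-based method satisfies
\begin{align*}
\limsup_t d_t^{1/t}&\ge\me^{-\epsilon_M}\rho_0\quad\text{a.s.},\\
\limsup_t\|d_t\|_q^{1/t}&\ge\me^{-\epsilon_M}\rho_q.
\end{align*}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Since $\epsilon_M\to0$, the numbers $\rho_0$ and $\rho_q$ are the best rates that hold in all dimensions, and one algorithm attains all of them.

Each term of~\eqref{eq:rhoq} describes a bottleneck. A group of $k$ modes grows at the mean rate $\sigma_{A,k}$ and is visible at most a fraction $|A|/m$ of the time. Each gradient that sees the group contracts its volume by $\zeta$, which is $\zeta^{1/k}$ per mode. The main work in the proof is to show that there are no other bottlenecks. Comparing $\rho_0$ with $1$ in~\eqref{eq:water} gives the following.

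\begin{corollary}[Critical probability]\label{cor:pc}
In the setting of Theorem~\ref{th:rates}, let
\[
p_c:=\frac{\sum_{i=1}^n\log_+|\lambda_i|}{\log\big((L+\mu)/(L-\mu)\big)}.
\]
If $p>p_c$, then~\eqref{eq:alg} gives $d_t\to0$ linearly, a.s., in every dimension. If $p<p_c$ and $M$ is large enough, then in the environment of Theorem~\ref{th:path}(ii) the error of every gradient-based method is a.s.\ unbounded. \hfill$\Box$
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimization with Sub-Weibull Errors}\label{sec:noise}

Gradients obtained from noisy outputs or learned costs are inexact, and the model~\eqref{eq:model} is usually approximate. For $n=1$ and $S=c=1$, $\|\Delta_t\|_F$ is the drift $\|x_{*,t+1}-x_{*,t}\|$ that appears in~\cite{source}. In general it measures only the motion that the model does not explain.

\begin{assumption}\label{as:err}
For all $t$, $\|e_t\|\sim\mathrm{subW}(\theta,\nu_e)$ and $\|\Delta_t\|_F\sim\mathrm{subW}(\theta,\nu_\Delta)$. These errors may depend on each other and on $\{v_t\}$ in any way.
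\end{assumption}

\begin{theorem}\label{th:noise}
Let Assumptions~\ref{as:cost}--\ref{as:err} hold, and put $\nu:=\alpha\nu_e/\zeta+\nu_\Delta$. In (i) and (ii), algorithm~\eqref{eq:alg} is run with $\tau=1$.

\noindent\emph{(i)} If $q>0$ and $\rho_q<1$, there are $C<\infty$ and $b\in(0,1)$, depending only on $(S,c,\zeta,p,\theta,q)$, such that for all $t$
\[
\|d_t\|_q\le C\,(b^tR+\nu).
\]
\emph{(ii)} If $|\lambda_1|\le1$, there are $C<\infty$ and $b\in(0,1)$, depending only on $(S,c,\zeta,p,\theta)$, such that for all $t$ and $k\ge1$
\begin{equation}\label{eq:subw}
\|d_t\|_k\le Ck^n\big(b^{t/k}R+k^{\theta+1}\nu\big).
\end{equation}
\emph{(iii)} Consider any gradient-based method in the environment of Theorem~\ref{th:path}(ii), where the data are exact. If $\rho_q>\me^{\epsilon_M}$, then $\sup_t\|d_t\|_q=\infty$. The same holds in every dimension if $(1-p)|\lambda_1|^q>1$.
\end{theorem}
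\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

By Markov's inequality, with probability at least $1-\delta$ the error is at most $\me$ times the right-hand side of~\eqref{eq:subw} at $k=\log(\me/\delta)$. In particular, if $|\lambda_1|\le1$, the tracking error is sub-Weibull uniformly in time, for every $p>0$. We have not optimized the tail parameter $\theta+n+1$. If $|\lambda_1|>1$ and $p<1$, part (iii) rules out such a bound for every gradient-based method.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:ex}

All values below are evaluations of~\eqref{eq:rho0} and~\eqref{eq:rhoq}.

\emph{Trends and cycles}. If all eigenvalues lie on the unit circle, then $p_c=0$ and $\rho_0=\zeta^{p/n}$. If also $m=1$, as for polynomial trajectories of degree $n-1$, then
\[
\rho_1=1-p+p\zeta^{1/n}.
\]
For $n=1$ this is the factor~\eqref{eq:zeta} of~\cite{source}, which is therefore the best dimension-free factor for any gradient-based method.

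\emph{Demand response}. Take the linear network model of~\cite{source}, with fixed quadratic user costs and inactive power limits. The optimizer is then affine in the loads and the reference. If these consist of a constant and $J$ sinusoids with known distinct frequencies in $(0,\pi)$, then $n=2J+1$. With exact gradients, the error vanishes at rate $\zeta^{p/(2J+1)}$ or faster for every $p>0$. The Hessian is fixed in this example, so only the upper bounds apply.

\emph{Resonance}. For one sinusoid of frequency $\omega\in(0,\pi)$, $\rho_0=\zeta^{p/2}$. If $\omega/\pi$ is irrational, $\rho_1=1-p+p\sqrt\zeta$. If $\omega/\pi$ has reduced denominator $m$, a sinusoid can vanish on one residue class, and
\[
\rho_1=\max\big\{1-p+p\sqrt\zeta,\ (1-p+p\zeta)^{1-1/m}\big\}.
\]
For $\zeta=1/4$ and $p=1/2$, $\rho_1$ equals $0.75$ in the irrational case and $\sqrt{5/8}\approx0.79$ at $\omega=\pi/2$. The optimal mean rate is thus discontinuous in the frequency.

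\emph{A growing mode}. For $n=1$, $S=2$ and $\zeta=1/4$, the thresholds for almost sure, mean and mean-square tracking are $p=1/2$, $2/3$ and $4/5$, respectively.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:con}

For minimizers that follow a known observable linear time-invariant model, we found the optimal dimension-free tracking rates under Bernoulli losses, almost surely and in every moment. One algorithm attains them, and its regularized version tolerates sub-Weibull errors. The lower bounds use adaptive, time-varying Hessians and are sharp as $M\to\infty$. The exact rates in a fixed small dimension, the rates for a fixed Hessian, and the boundary cases $p=p_c$ and $\rho_q=1$ are not settled here.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\subsection{Proof of Proposition~\ref{pr:dil}}

Part (a) follows from
\[
y^\top\cD_c(P)y=\zeta^2y^\top Py+(1-\zeta^2)\min_{s\in\bbR}(y-sc)^\top P(y-sc).
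\]
For (b), let $u:=P^{1/2}c/\sqrt r$, a unit vector, and $B:=I-(1-\zeta)uu^\top$. Then $\cD_c(P)=P^{1/2}B^2P^{1/2}$, which gives the determinant. Next, $u^\top P^{-1/2}E=c^\top E/\sqrt r$, which gives the inequality. Finally,
\[
B^{-1}P^{-1/2}\tilde E=(I-uu^\top)P^{-1/2}E+\frac{uw^\top}{\zeta\sqrt r},
\]
and the two terms are orthogonal. This proves~\eqref{eq:identity}.

\subsection{Proof of Theorem~\ref{th:path}}

\textbf{Part (i).} Let $E_t:=\hat X_t-X_t$ and $W_t:=\|E_t\|_{P_t}$. Since $x_{*,t}\in\cX_t$,
\begin{equation}\label{eq:dW}
d_t\le\|E_t^\top c_t\|\le\sqrt{r_t}\,W_t.
\end{equation}
If $v_t=0$, set $(\tilde E_t,\tilde P_t):=(E_t,P_t)$. If $v_t=1$, set $\tilde P_t:=\cD_{c_t}(P_t)$ and define $\tilde E_t$ as in Proposition~\ref{pr:dil}(b) with $w=z_t-x_{*,t}$. Proposition~\ref{pr:con} gives $\|w\|\le\zeta\|E_t^\top c_t\|+\alpha\|e_t\|$. By~\eqref{eq:identity} and the triangle inequality in $\bbR^2$, in both cases
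\begin{equation}\label{eq:step}
\|\tilde E_t\|_{\tilde P_t}\le W_t+\frac{\alpha\|e_t\|}{\zeta\sqrt{r_t}}.
\end{equation}
Moreover, $E_{t+1}=S_t\tilde E_t-\Delta_t$, $P_{t+1}=S_t\tilde P_tS_t^\top+\tau I$, and $\|SE\|_{SPS^\top}=\|E\|_P$. With exact data and $\tau=0$, we get $W_{t+1}\le W_t\le R$, and~\eqref{eq:dW} proves (i).

\textbf{Part (ii).} The environment keeps the posterior law of $X_t$ inside the ellipsoid of part (i), while ensuring that it fills a large fraction of that ellipsoid.

\emph{Step 1: a scale-invariant measure.} Let $\kappa_j$ be the volume of the unit ball of $\bbR^j$, with $\kappa_0=1$. On $\bbR^M\setminus\{0\}$, let
\[
\cH(dh):=\frac{dh}{M\kappa_M\|h\|^M}.
\]
Every shell $\{a/\me<\|h\|\le a\}$ has mass one. By rotation and scale invariance, $\gamma:=\cH\{h:\|h-y\|\le\zeta\|y\|\}$ is the same finite number for all $y\ne0$.

To bound $\gamma$, take $\|y\|=1$ and $\beta:=\zeta^2(1-\zeta^2)/M\le1/(4M)$. The ball $\{\|h-y\|\le\zeta\}$ contains the cylinder of points $h=ay+h'$ with $h'\perp y$ and
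\[
1-\zeta^2\le a\le1-\zeta^2+\beta,\qquad\|h'\|\le\zeta\sqrt{1-\zeta^2}.
\]
On this cylinder $\|h\|^2\le(1-\zeta^2)(1+3\beta)$, so $\|h\|^M\le\sqrt\me\,(1-\zeta^2)^{M/2}$. Using $\kappa_M\le2\kappa_{M-1}$, we obtain
\begin{equation}\label{eq:gamma}
\gamma\ge\frac{\zeta^{M+1}\sqrt{1-\zeta^2}}{4M^2}.
\end{equation}

\emph{Step 2: the environment.} Draw $X_0$ uniformly from the unit Frobenius ball. The environment runs its own copy of~\eqref{eq:X}--\eqref{eq:P}, with vectors $z_t$ generated as follows.

Let $u_t$ be whichever of the method's input $x_t$ and the copy's prediction $\hat x_t$ is closer to $x_{*,t}$, with ties going to $x_t$. Let $\iota_t\in\{0,1\}$ record this choice, and put $y_t:=x_{*,t}-u_t$. Draw $h_t$ from $\cH/\gamma$ restricted to $\{\|h-y_t\|\le\zeta\|y_t\|\}$, and set $z_t:=u_t+h_t$. Then
\begin{equation}\label{eq:both}
\|z_t-x_{*,t}\|\le\zeta\min\{\|x_t-x_{*,t}\|,\|\hat x_t-x_{*,t}\|\}.
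\end{equation}
Hence a scaled reflection, or a multiple of the identity, gives a symmetric $B_t$ with $\|B_t\|\le\zeta$ and $B_t(x_t-x_{*,t})=z_t-x_{*,t}$. Define
\[
f_t(x):=\frac1{2\alpha}(x-x_{*,t})^\top(I-B_t)(x-x_{*,t}).
\]
Its Hessian has spectrum in $[\mu,L]$, and $\nabla f_t(x_t)=(x_t-z_t)/\alpha$.

Let $\cF_t$ be generated by the method's random seed and the pairs $(\iota_s,h_s)$ with $s<t$ and $v_s=1$. It determines all gradients received before $t$, and hence $x_t$ and $\hat x_t$.

Given $\cF_t$ and $X_t$, the density of $(\iota_t,h_t)$ with respect to counting measure times $\cH$ is $1/\gamma$ times an indicator. As a function of $X_t$, this is the indicator of a convex set. Indeed, $\iota_t$ imposes a linear inequality, and $h_t$ imposes
\[
(1-\zeta^2)\|y_t\|^2-2h_t^\top y_t+\|h_t\|^2\le0.
\]
By induction, given $\cF_t$, the state $X_t$ is uniform on a convex set $\cK_t$ of positive volume, consisting of the states compatible with the history. In particular $y_t\ne0$ a.s., so the construction is well defined. By~\eqref{eq:both} and~\eqref{eq:identity},
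\[
\cK_t\subseteq\cE_t:=\{X:\|X-\hat X_t\|_{P_t}\le1\}.
\]

\emph{Step 3: volume lost per gradient.} Let $Z_t:=\vol(\cE_t)/\vol(\cK_t)$. Then $Z_0=1$, and $Z_{t+1}=Z_t$ if $v_t=0$. Suppose that $v_t=1$, and condition on $\cF_t$. Let $\pi(\iota,h)$ be the fraction of $\cK_t$ compatible with $(\iota,h)$. The pair $(\iota_t,h_t)$ has density $\pi/\gamma$. Since $\vol(\cE_t)=\kappa_{nM}(\det P_t)^{M/2}$,
\begin{equation}\label{eq:Z}
Z_{t+1}=Z_t\,\zeta^M/\pi(\iota_t,h_t).
\end{equation}

Fix $\iota$, let $u$ be the corresponding point, and let $\bar y:=\sup_{X\in\cK_t}\|X^\top c_t-u\|$. We claim that, for $\eta>0$,
\begin{equation}\label{eq:remez}
\bbP\big[\|X_t^\top c_t-u\|\le\eta\bar y\mid\cF_t\big]\le2nM\eta.
\end{equation}
We may assume $\eta<1$. Let $X^\circ$ attain $\bar y$ in the closure of $\cK_t$, and define the affine function $l(X):=(X^\top c_t-u)^\top(X^{\circ\top}c_t-u)/\bar y$. Then $l(X^\circ)=\bar y$, and the event in~\eqref{eq:remez} implies $|l(X_t)|\le\eta\bar y$. In polar coordinates about $X^\circ$, given the direction, the radius $a$ has density proportional to $a^{nM-1}$ on an interval starting at $0$. The condition $|l|\le\eta\bar y$ confines $a$ to an interval whose endpoints have ratio $(1-\eta)/(1+\eta)$. Its probability is thus at most $1-\big((1-\eta)/(1+\eta)\big)^{nM}\le2nM\eta$, which proves~\eqref{eq:remez}.

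We have $(1-\zeta)\|y_t\|\le\|h_t\|\le2\|y_t\|$. Hence, on $\{\iota_t=\iota\}$, the vector $h_t$ lies in one of the shells $\mathcal S_j:=\{2\bar y\me^{-j-1}<\|h\|\le2\bar y\me^{-j}\}$, $j\ge0$. By~\eqref{eq:remez},
\[
\frac1\gamma\int_{\mathcal S_j}\pi(\iota,h)\,\cH(dh)\le\frac{4nM\me^{-j}}{1-\zeta}.
\]
The Cauchy--Schwarz inequality on each shell now gives
\begin{align*}
\bbE[\pi^{-1/2}\mid\cF_t]&=\sum_{\iota,j}\frac1\gamma\int_{\mathcal S_j}\pi^{1/2}\,d\cH\\
&\le\frac{2}{1-\me^{-1/2}}\sqrt{\frac{4nM}{(1-\zeta)\gamma}}\le\sqrt{\frac{104\,nM}{(1-\zeta)\gamma}}.
\end{align*}
Together with~\eqref{eq:eps}, \eqref{eq:gamma} and~\eqref{eq:Z}, this yields
\begin{equation}\label{eq:EZ}
\bbE\big[Z_t^{1/2}\big]\le\me^{M\epsilon_MN_t/2}.
\end{equation}

\emph{Step 4: from volume to error.} If $X$ is uniform on $\cE_t$, then $(X^\top c_t-\hat x_t)/\sqrt{r_t}$ is distributed as $M$ coordinates of a uniform point in the unit ball of $\bbR^{nM}$. Its density is at most $\kappa_{(n-1)M}/\kappa_{nM}$. That ball contains the product of balls of radii $n^{-1/2}$ in $\bbR^M$ and $(1-1/n)^{1/2}$ in $\bbR^{(n-1)M}$. Therefore $\kappa_M\kappa_{(n-1)M}/\kappa_{nM}\le(\me n)^{M/2}$. As $\cK_t\subseteq\cE_t$, for every $a>0$,
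\begin{align*}
\bbP[d_t\le a\sqrt{r_t}\mid\cF_t]&\le\min\{1,(a\sqrt{\me n})^MZ_t\}\\
&\le(a\sqrt{\me n})^{M/2}Z_t^{1/2}.
\end{align*}
Take $a=s\,\me^{-\epsilon_MN_t}/\sqrt{\me n}$ and use~\eqref{eq:EZ} to obtain~\eqref{eq:lower}.

\subsection{Proof of Theorem~\ref{th:rates}}

By Proposition~\ref{pr:dil}(a), $P_{t+j}\succeq\zeta^{2j}S^jP_t(S^j)^\top$. Observability then gives a constant $C$ with
\begin{equation}\label{eq:obs}
r_t\le\|P_t\|\le C\max_{0\le j<n}r_{t+j}.
\end{equation}
It therefore suffices to prove (i) with $\|P_t\|$ in place of $r_t$.

For a $k$-dimensional subspace $\cU$ with orthonormal basis $U\in\bbR^{n\times k}$, let $J_t(\cU):=\det\big((S^tU)^\top S^tU\big)^{1/2}$. Let $J_t(A,k)$ be the maximum of $J_t(\cU)$ over $k$-dimensional $\cU\subseteq\cV_A$. This is the norm of the $k$th exterior power of $S^t$ restricted to $\cV_A$. Gelfand's formula gives
\begin{equation}\label{eq:gelfand}
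J_t(A,k)^{1/(kt)}\to\sigma_{A,k}.
\end{equation}

\emph{Step 1: lower bound.} Take $\cU\subseteq\cV_A$ and run~\eqref{eq:P} from $UU^\top\preceq I$. The result at time $t$ is $S^tUQ_t(S^tU)^\top\preceq P_t$, where $Q_0=I_k$ and $Q_t$ is dilated along $(S^tU)^\top c$ whenever $v_t=1$. This vector vanishes unless $t\bmod m\in A$. Hence $\det Q_t\ge\zeta^{2N_t(A)}$, where $N_t(A)$ counts the arrivals before $t$ with residue in $A$. The largest eigenvalue is at least the geometric mean of the $k$ nonzero ones. Maximizing over $\cU$, we get
\begin{equation}\label{eq:low}
\|P_t\|^{1/2}\ge\big(J_t(A,k)\,\zeta^{N_t(A)}\big)^{1/k}.
\end{equation}
The rv $N_t(A)$ is binomial with $t|A|/m+O(1)$ trials. Taking $q$th moments in~\eqref{eq:low} gives a rate of at least $\rho_q$. Taking $A=\bbZ_m$ and using the law of large numbers gives an a.s.\ rate of at least $\rho_0$.

\emph{Step 2: one block of time.} We first need a weak but uniform form of the Skolem--Mahler--Lech theorem. Deriving it from Szemer\'edi's theorem is a known argument.

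\begin{lemma}\label{lm:zeros}
Let $\eta>0$. For all large multiples $T$ of $m$, all $u\in\bbR^n$ and all $0\le j<m$, the sequence $i\mapsto c^\top S^{j+mi}u$ either vanishes identically or has at most $\eta T/m$ zeros in $0\le i<T/m$.
\end{lemma}
\begin{IEEEproof}
Szemer\'edi's theorem~\cite{sz} states that, for $N\ge N_0(\eta,n)$, every subset of $\{0,\dots,N-1\}$ with more than $\eta N$ elements contains a progression $\{i_0+ha:0\le h<n\}$ with $a\ge1$. Suppose that the sequence vanishes on such a progression. By the Cayley--Hamilton theorem for $S^{ma}$, it vanishes at $i_0+ha$ for all $h\ge0$.

Write the sequence as $\sum_\beta\psi_\beta(i)\beta^i$, where $\beta$ ranges over the distinct eigenvalues of $S^m$ and the $\psi_\beta$ are polynomials. By the choice of $m$, the numbers $\beta^a$ are distinct and nonzero. The sequences $h\mapsto h^l(\beta^a)^h$ are then linearly independent, so every $\psi_\beta$ is zero.
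\end{IEEEproof}

For $P\succ0$, write its eigenvalues as $\me^{2\ell_1}\ge\dots\ge\me^{2\ell_n}$, and define
\[
a_k(P):=\frac1k\sum_{i\le k}\ell_i,\qquad\mathrm{gap}_k(P):=\ell_k-\ell_{k+1},
\]
with $\mathrm{gap}_n:=\infty$. Let $F_T(P)$ be the random matrix obtained from $P$ by $T$ steps of~\eqref{eq:P} with $\tau=0$.

\begin{lemma}\label{lm:block}
Let $\bar\rho>\rho_q$. For every large multiple $T$ of $m$ there is $\Gamma\in(0,\infty)$ such that, for all $k$ and all $P\succ0$ with $\mathrm{gap}_k(P)\ge\Gamma$,
\[
\bbE\big[\me^{qa_k(F_T(P))}\big]\le\bar\rho^{\,qT}\me^{qa_k(P)}.
\]
\end{lemma}
\begin{IEEEproof}
Given a $k$-dimensional $\cU$, call a time $t$ \emph{visible} if $c^\top S^tU\ne0$, and let $n_T(\cU)$ count the visible times below $T$. Let $A$ be the set of residues of all visible times. Then $\cU\subseteq\cV_A$, and Lemma~\ref{lm:zeros} gives $n_T(\cU)\ge(1-\eta)|A|T/m$. By~\eqref{eq:gelfand}, if $\eta$ is small and $T$ is large, then for all $k$ and $\cU$,
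\begin{equation}\label{eq:unif}
J_T(\cU)^{q/k}\big(1-p+p\zeta^{q/k}\big)^{n_T(\cU)}<\bar\rho^{\,qT}.
\end{equation}

Fix such a $T$, and suppose that no $\Gamma$ works. Then, for some $k$, the claimed inequality fails along a sequence $P^{(j)}$ with $\mathrm{gap}_k(P^{(j)})\to\infty$.

The exterior power $\wedge^kP$ has top eigenvalue $\me^{2ka_k(P)}$. Its other eigenvalues are at most $\me^{-2\,\mathrm{gap}_k(P)}$ times this value. Along a subsequence we thus have
\[
\wedge^kP^{(j)}/\|\wedge^kP^{(j)}\|\to\xi\xi^\top,
\]
where $\xi$ is the exterior product of an orthonormal basis $U$ of some subspace $\cU$. We say that the sequence \emph{concentrates on} $\cU$. Any such sequence has three properties.

(a) The sequence $SP^{(j)}S^\top$ concentrates on $S\cU$, and this operation multiplies $\|\wedge^kP^{(j)}\|$ by a factor tending to $\|(\wedge^kS)\xi\|^2=J_1(\cU)^2$. This holds because $\wedge^k$ is multiplicative.

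(b) The sequence $\cD_c(P^{(j)})$ concentrates on $\cU$, and the dilation does not increase $\|\wedge^kP^{(j)}\|$. Indeed, $\zeta^{2k}\wedge^kP\preceq\wedge^k\cD_c(P)\preceq\wedge^kP$, so every normalized limit point equals $\xi\xi^\top$.

(c) If $U^\top c\ne0$, the dilation multiplies $\|\wedge^kP^{(j)}\|$ by a factor tending to $\zeta^2$. To see this, fix $V\in\bbR^{n\times k}$ with first column $c$ and $\det(V^\top U)\neq0$. The matrix $V^\top\cD_c(P)V$ is the dilation of $V^\top PV$ along the first coordinate vector, so
\[
\det(V^\top\cD_c(P)V)=\zeta^2\det(V^\top PV).
\]
For any sequence that concentrates on $\cU$,
\[
\det(V^\top P^{(j)}V)/\|\wedge^kP^{(j)}\|\to\det(V^\top U)^2>0.
\]
Applying this to $P^{(j)}$ and to $\cD_c(P^{(j)})$ proves (c).

Apply (a)--(c) for $T$ steps. For each of the $2^T$ loss patterns,
\[
\limsup_j\me^{k[a_k(F_T(P^{(j)}))-a_k(P^{(j)})]}\le J_T(\cU)\,\zeta^{N},
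\]
where $N$ is the number of arrivals at visible times below $T$. The subspace $\cU$ does not depend on the pattern, so $N$ is binomial with $n_T(\cU)$ trials. Raise the inequality to the power $q/k$ and average over the patterns. By~\eqref{eq:unif}, the claimed inequality holds for large $j$, a contradiction.
\end{IEEEproof}

\emph{Step 3: upper bound on moments.} One step of~\eqref{eq:P} changes each $\ell_i$ by at most $C_0:=\log(\max\{\|S\|,\|S^{-1}\|\}/\zeta)$. With $T$ and $\Gamma$ from Lemma~\ref{lm:block}, set $\Gamma':=\Gamma+2C_0T$ and
\[
\Phi(P):=\max_{1\le k\le n}\big\{a_k(P)+k\Gamma'/2\big\}.
\]
Suppose that $k<n$ attains this maximum. Then $\sum_{i\le j}\ell_i\le j\Phi-j^2\Gamma'/2$ for $0\le j\le n$, with equality at $j=k$. Taking second differences at $j=k$ gives $\mathrm{gap}_k(P)\ge\Gamma'$.

Consequently, any $k$ that attains $\Phi(P_{t+T})$ satisfies $\mathrm{gap}_k(P_t)\ge\Gamma$. The set of indices with the latter property is determined by $P_t$. Summing over it and using Lemma~\ref{lm:block},
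\[
\bbE\big[\me^{q\Phi(P_{t+T})}\mid P_t\big]\le n\bar\rho^{\,qT}\me^{q\Phi(P_t)}.
\]
Since $\|P\|^{1/2}\le\me^{\Phi(P)}$, the $q$th moment rate of $\|P_t\|^{1/2}$ is at most $n^{1/(qT)}\bar\rho$. Let $T\to\infty$ and then $\bar\rho\downarrow\rho_q$. With Step 1, this rate equals $\rho_q$.

\emph{Step 4: the almost sure rate.} By Step 3, Markov's inequality and the Borel--Cantelli lemma, the a.s.\ rate is at most $\rho_q$ for every $q>0$. Also,
\begin{equation}\label{eq:limit}
\lim_{q\to0}\rho_q=\max_{A,k}\ \sigma_{A,k}\,\zeta^{p|A|/(mk)}.
\end{equation}
The terms with $A=\bbZ_m$ have maximum $\rho_0$. We show that no other term is larger.

Let $\mathcal W$ be the real generalized eigenspace of $S$ for all eigenvalues of one given modulus $s$. Then $D(A):=\dim(\cV_A\cap\mathcal W)$ is the number of eigenvalues of $S^m$ on $\cV_A$ with modulus $s^m$. Since $S\cV_A\subseteq\cV_{A-1}$ and $S$ is invertible, $D$ is invariant under cyclic shifts of $A$.

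Write $[j]:=\{0,\dots,j-1\}$ and $\delta_j:=D([j+1])-D([j])$. Observability gives $D(\emptyset)=0$, so $\sum_{j<m}\delta_j=\dim\mathcal W$. The identity $\cV_A\cap\cV_{A'}=\cV_{A\cap A'}$ implies $D(A\cap[j+1])-D(A\cap[j])\le\delta_j$, and the left side is zero for $j\notin A$. Thus $D(A)\le\sum_{j\in A}\delta_j$. Averaging over the $m$ shifts of $A$ gives
\[
D(A)\le\frac{|A|}m\dim\mathcal W.
\]
Use this for each modulus, together with~\eqref{eq:water}:
\[
k\log\frac{\sigma_{A,k}}{\rho_0}\le\frac{|A|}m\sum_{i=1}^n\log_+\frac{|\lambda_i|}{\rho_0}=\frac{|A|}m\,p\log\frac1\zeta.
\]
Hence the limit in~\eqref{eq:limit} is $\rho_0$, and (i) is proved.

\emph{Step 5: tracking errors.} Part (ii) follows from (i) and Theorem~\ref{th:path}(i). For (iii), condition on $\{v_t\}$ and use~\eqref{eq:lower} with $N_t\le t$. The choice $s=t^{-4}$ and the Borel--Cantelli lemma give the a.s.\ bound. The choice $s=1/4$ gives
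\begin{equation}\label{eq:mom}
\bbE\big[d_t^q\mid\{v_s\}\big]\ge\frac12\Big(\frac{\me^{-\epsilon_MN_t}\sqrt{r_t}}{4\sqrt{\me n}}\Big)^q,
\end{equation}
and the moment bound follows by taking expectations.

\subsection{Proof of Theorem~\ref{th:noise}}

Constants $C<\infty$ and $b\in(0,1)$ may change from line to line. They do not depend on $t$, $k$, $M$, $R$ or $\nu$.

\emph{Step 1: error recursion.} With $\tau=1$ we have $P_t\succeq I$ and $r_t\ge1$. Let $\chi_t:=(1-1/\|P_t\|)^{1/2}$. Then $S\tilde P_tS^\top=P_{t+1}-I\preceq\chi_{t+1}^2P_{t+1}$. By~\eqref{eq:step},
\[
W_{t+1}\le\chi_{t+1}W_t+\phi_t,\qquad\phi_t:=\alpha\|e_t\|/\zeta+\|\Delta_t\|_F,
\]
and $\phi_t\sim\mathrm{subW}(\theta,\nu)$. With $\Pi_{s,t}:=\prod_{s<i\le t}\chi_i\le1$,
\begin{equation}\label{eq:Wsum}
W_t\le\Pi_{0,t}R+\sum_{s=1}^t\Pi_{s,t}\,\phi_{s-1}.
\end{equation}

\emph{Step 2: moments of $P_t$.} Suppose that $\rho_q<1$. By continuity, $\rho_{q'}<1$ for some $q'>q$. By Step 3 of the previous proof, we can fix $T$ such that
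\[
\varrho:=\bbE\big[(2\|F_T(I)\|)^{q'/2}\big]<1.
\]
Let $\xi_j$ be the value of $\log(2\|F_T(I)\|)$ for the pattern $v_{jT},\dots,v_{(j+1)T-1}$. The $\xi_j$ are i.i.d., and $|\xi_j|\le\Xi$ for some constant $\Xi>0$.

By homogeneity, $T$ steps of~\eqref{eq:P} from $aI$ with $\tau=1$ give $a$ times the result of $T$ steps from $I$ with $\tau=1/a$. The latter tends to $F_T(I)$ as $a\to\infty$, for each of the finitely many patterns. By monotonicity, there is thus $K\ge2$ with
\[
\|P_{(j+1)T}\|\le\me^{\xi_j}\max\{K,\|P_{jT}\|\}.
\]
The rvs $Y_j:=\log_+(\|P_{jT}\|/K)$ satisfy $Y_0=0$ and $Y_{j+1}\le\max\{Y_j+\xi_j,0\}$. Hence $\bbE[\me^{q'Y_{j+1}/2}]\le1+\varrho\,\bbE[\me^{q'Y_j/2}]$, which gives $\bbE[\me^{q'Y_j/2}]\le1/(1-\varrho)$. Within a block, $\|P_t\|$ grows by a bounded factor. Therefore
\begin{equation}\label{eq:Pmom}
\sup_t\bbE\big[\|P_t\|^{q'/2}\big]<\infty.
\end{equation}

\emph{Step 3: forgetting.} Let $\Omega_{i,j}$ count the indices $l\in(i,j]$ with $Y_l=0$. Summing the inequalities $Y_{l+1}\le Y_l+\xi_l+\Xi\,\mathbf 1\{Y_{l+1}=0\}$ gives $-\Xi\,\Omega_{i,j}\le Y_i+\sum_{l=i}^{j-1}\xi_l$. By independence,
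\begin{equation}\label{eq:returns}
\bbE\big[\me^{-q'\Xi\,\Omega_{i,j}/2}\big]\le\frac{\varrho^{\,j-i}}{1-\varrho}.
\end{equation}
If $Y_l=0$, then $\chi_{lT}\le(1-1/K)^{1/2}$. Choose $k_0\ge1$ with $(1-1/K)^{k_0}\le\me^{-q'\Xi}$. Applying~\eqref{eq:returns} to the complete blocks between $s$ and $t$ gives $\bbE[\Pi_{s,t}]\le\|\Pi_{s,t}\|_{k_0}\le Cb^{t-s}$. As $\Pi_{s,t}\le1$, it follows that $\|\Pi_{s,t}\|_k\le Cb^{(t-s)/k}$ for all $k\ge1$. The Minkowski and Cauchy--Schwarz inequalities in~\eqref{eq:Wsum} yield
\begin{align}
\|W_t\|_k&\le Cb^{t/k}R+C\nu(2k)^\theta\sum_{i\ge0}b^{i/(2k)}\nonumber\\
&\le C\big(b^{t/k}R+k^{\theta+1}\nu\big).\label{eq:Wmom}
\end{align}
Part (i) follows from~\eqref{eq:dW}, \eqref{eq:Pmom}, \eqref{eq:Wmom} and H\"older's inequality, with any fixed $k\ge1$ such that $1/q'+1/k\le1/q$.

\emph{Step 4: part (ii).} If $|\lambda_1|\le1$, then every $\sigma_{A,k}\le1$. Since $\cV_\emptyset=\{0\}$, we get $\rho_1<1$, and Steps 2--3 apply with $q=1$. Let $G_t$ be the time elapsed since the last $lT\le t$ with $Y_l=0$. By~\eqref{eq:returns}, $\bbP[\Omega_{i,j}=0]\le\varrho^{\,j-i}/(1-\varrho)$, so $\bbP[G_t\ge a]\le Cb^a$ for all $a\ge0$.

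We also have $P_{s+1}\preceq SP_sS^\top+I$ and $\|S^j\|\le C(1+j)^{n-1}$. Thus $\|P_t\|\le C(1+G_t)^{2n}$, and $\|\sqrt{r_t}\|_k\le Ck^n$ for all $k\ge1$. Combining this with~\eqref{eq:dW} and~\eqref{eq:Wmom} by the Cauchy--Schwarz inequality proves~\eqref{eq:subw}.

\emph{Step 5: part (iii).} The first claim follows from Theorem~\ref{th:rates}(iii). For the second, use~\eqref{eq:mom}, in which $r_t$ is computed with $\tau=0$. The event $N_t=0$ has probability $(1-p)^t$, and on it $\sqrt{r_t}=\|c^\top S^t\|$. By observability, $\limsup_t\|c^\top S^t\|^{1/t}=|\lambda_1|$. Hence $\bbE[d_t^q]$ is unbounded whenever $(1-p)|\lambda_1|^q>1$. \hfill$\blacksquare$

\end{document}
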